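\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathpartir,xspace}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\hookrightarrow}
\newcommand{\sth}{\mathbb{S}}
\newcommand{\tth}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Type}{\mathtt{TYPE}}
\newcommand{\Kind}{\mathtt{KIND}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\El}{\mathit{El}}
\newcommand{\Prf}{\mathit{Prf}}
\newcommand{\cs}[1]{\mathsf{#1}}
\newcommand{\conv}{\equiv_{\beta\Sigma}}
\newcommand{\lpcm}{$\lambda\Pi$-calculus modulo theory\xspace}
\allowdisplaybreaks

\title{An Exponential Lower Bound for Proof Transfer\\ in the $\lambda\Pi$-Calculus Modulo Theory}
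\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traversi\'e's interpretation transfers proofs between theories of the \lpcm, and may increase their size exponentially. We show that, in the worst case, no other method avoids an exponential increase. We build an interpretation between two finite, orthogonal, strongly normalizing and consistent theories, and a sequence of theorems with source proofs of size $O(n)$. Their translated statements have size $O(n)$, but every target proof of them has size at least $2^{n/11}$. Proofs are terms of the calculus, so they have annotated abstractions and no definitions. The two theories use rewrite rules whose left-hand sides become typable only after instantiation, as the framework allows.
\end{abstract}

\section{Introduction}

Formal proofs take a long time to write, and it is natural to reuse them outside the theory in which they were developed. The \lpcm of Cousineau and Dowek~\cite{CD07} is a convenient setting for doing so, since a theory is just a list of typed constants and rewrite rules. Several generic translations between such theories are available. Theory morphisms replace constants by terms. Logical relations~\cite{RS13}, which are close to the parametricity translation~\cite{BJP12}, establish invariants of morphisms. Traversi\'e and Rabe~\cite{TR25} extended both to rewriting. The first translation has a linear cost in the size of proofs, and the second one a quadratic cost.

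Traversi\'e~\cite{Tra24} introduced an \emph{interpretation} suited to embeddings, such as that of natural numbers into integers. A term $t$ is translated into a value $t^*$ and a witness $t^+$, which are the two components of a curried dependent pair. Each component may depend on the other:
\[ (t~u)^* = t^*~u^*~u^+ \qquad\qquad (t~u)^+ = t^+~u^*~u^+. \]
The size therefore doubles at each nested argument, and the general upper bound is exponential. This could be an accident of the definition. For instance, the numeral $\cs{succ}^n~0$ has a translation of exponential size, but $n$ nested $\beta$-redexes express the same value in linear size. Besides, the theories of~\cite{Tra24} all contain an encoding of the Calculus of Constructions, which offers many ways of shortening a proof. Does a theorem with a short source proof always have \emph{some} short target proof?

Similar questions have been studied for first-order logic~\cite{Pud98}. There, interpreting a finitely axiomatized theory has a polynomial cost. Verbrugge~\cite{Ver93} investigated the feasibility of interpretations when there are infinitely many axioms, and Burel~\cite{Bur11} investigated the effect of rewrite rules on proof length. Avigad~\cite{Avi03} showed that definitions can be eliminated in polynomial size from classical proofs, in theories that prove the existence of two elements. With dependent types, it is known that replacing a definition by a $\beta$-redex may break typing~\cite{SP94}. This observation is our starting point, but it only excludes one way of eliminating definitions. We are not aware of an earlier superpolynomial lower bound for the transfer of proofs along Traversi\'e's interpretations.

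\paragraph{Contribution.} We answer the question negatively. We give two finite theories $\sth$ and $\tth$, an interpretation of $\sth$ in $\tth$, and theorems with proofs of size $4n+3$ in $\sth$, such that all the proofs in $\tth$ of the translated statements have size at least $2^{n/11}$. The statements and their translations have linear size. The exponential upper bound is thus optimal, up to the constant in the exponent. It follows that no fixed composition of theory morphisms and parametricity translations can replace the interpretation. This separates two translations whose relation was left open in~\cite{Tra24}. It also follows that definitions shorten some proofs of $\tth$ exponentially.

We use the calculus of~\cite{Tra24}: abstractions are annotated, and there are neither definitions nor $\eta$-conversion. Our theories are orthogonal, strongly normalizing and consistent. Some of their left-hand sides are not typable, although every typable instance keeps its type when rewritten. Such rules are allowed in~\cite{Tra24,TR25}, and our argument relies on them.

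\paragraph{Outline of the paper.} Section~\ref{sec:theories} presents the two theories and the interpretation. Section~\ref{sec:rank} defines the rank of a term, which measures how much rewriting its typing requires. In Section~\ref{sec:bound}, we show that the rank is at most logarithmic in the size, and we derive the lower bound.

\section{Two Theories in the $\lambda\Pi$-Calculus Modulo Theory}
\label{sec:theories}

In this section, we recall what we need from~\cite{Tra24}. We then define the source theory, the target theory, and the parameters of the interpretation.

\subsection{Theories and Interpretations}

Terms are built from variables, constants and the sorts $\Type$ and $\Kind$, using applications $t~u$, abstractions $\lambda(x:A).~t$ and products $\Pi(x:A).~B$. The \emph{size} $|t|$ is the number of nodes of the syntax tree of $t$. Each inner node has two children, and annotations are counted. The typing rules are those of the $\lambda\Pi$-calculus, where conversion between well-formed types is the untyped congruence $\conv$ generated by $\beta$ and the rewrite rules. A signature is a \emph{theory} when reduction is confluent and, for each rule $\ell \lra r$, the judgment $\Gamma \vdash \ell\theta : A$ implies $\Gamma \vdash r\theta : A$. Theories enjoy subject reduction, and their typable terms are divided into objects, type families and kinds~\cite{Bla20}.

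The \emph{prelude} $\Sigma_{pre}$ declares $\Set : \Type$, $o : \Set$, $\El : \Set \ra \Type$ and $\Prf : \El~o \ra \Type$. We write
\[ U_1 \coloneqq \Set \qquad U_2 \coloneqq \El~o \qquad E_1 \coloneqq \El \qquad E_2 \coloneqq \Prf. \]
For $i,j \in \{1,2\}$, the prelude also has a constant and a rule
\[ \pi_{ij} : \Pi(x:U_i).~(E_i~x \ra U_j) \ra U_j \qquad\quad E_j~(\pi_{ij}~x~y) \lra \Pi(z:E_i~x).~E_j~(y~z). \]
These four constants are written $\rightsquigarrow_d$, $\forall$, $\pi$ and $\Rightarrow_d$ in~\cite{Tra24}. A \emph{theory with prelude encoding} extends $\Sigma_{pre}$ with rules, and with constants $c:A$ such that $\vdash A : \Type$.

Given parameters $c^*$ and $c^+$ for each constant, and variables $x^*$ and $x^+$ for each variable, objects and families are translated as follows, where $@ \in \{*,+\}$.
\begin{align*}
(t~u)^@ &\coloneqq t^@~u^*~u^+ \\
(\lambda(x:A).~t)^@ &\coloneqq \lambda(x^*:A^*)(x^+:A^+~x^*).~t^@ \\
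(\Pi(x:A).~B)^* &\coloneqq \Pi(x^*:A^*)(x^+:A^+~x^*).~B^* \\
(\Pi(x:A).~B)^+ &\coloneqq \lambda(f:(\Pi(x:A).~B)^*).~\Pi(x^*:A^*)(x^+:A^+~x^*).~B^+~(f~x^*~x^+)
\end{align*}
The parameters of the prelude are fixed in~\cite{Tra24}. They satisfy $\Set^* = \Set$, $o^* = o$, and
\begin{align*}
\Set^+~a &\conv \El~a \ra \El~o & \Prf~(o^+~p) &\conv \Prf~p \ra \Prf~p \\
(\El~a)^* &\conv \El~a^* & (\El~a)^+ &\conv \lambda(z:\El~a^*).~\Prf~(a^+~z) \\
(\Prf~p)^* &\conv \Prf~p^* & (\Prf~p)^+ &\conv \lambda(z:\Prf~p^*).~\Prf~p^*.
\end{align*}
An \emph{interpretation} of $\sth$ in $\tth$ provides parameters for the other constants $c:A$ of $\sth$. In $\tth$, they must satisfy $\vdash c^* : A^*$ and $\vdash c^+ : A^+~c^*$, as well as $\ell^@ \conv r^@$ for each rule $\ell \lra r$ of $\sth$. Convertible terms then have convertible translations, and $\vdash t : A$ in $\sth$ implies $\vdash t^* : A^*$ in $\tth$~\cite[Proposition~4 and Theorem~1]{Tra24}. Each clause uses a bounded number of translations of immediate subterms. Hence $|t^*| \leq 2^{O(|t|)}$ for every proof $t$, once an interpretation of a finite theory is fixed.

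\subsection{The Source Theory and the Target Theory}

\paragraph{Intuition.} We declare a constant $\cs{f}$ such that the type of $\cs{f}~t$ becomes a product only when $t$ is a concrete value. The term $\cs{f}~t~0$ is then a new value, in which $t$ occurs once. Its translation consists of two such applications, and the typing of each one inspects both $t^*$ and $t^+$. If we share $t^*$ and $t^+$ through a $\beta$-redex, they are hidden behind variables and the products do not appear.

\paragraph{Formal definition.} The source theory $\sth$ extends $\Sigma_{pre}$ with the constants
\[
\begin{array}{lll}
\cs{nat} : \Set & 0 : \El~\cs{nat} & \cs{succ} : \El~\cs{nat} \ra \El~\cs{nat} \\
\cs{d} : \Set & \cs{a} : \El~\cs{d} & \cs{depth} : \El~\cs{d} \ra \El~\cs{nat} \\
\cs{F} : \El~\cs{d} \ra \Set & \cs{G} : \El~\cs{d} \ra \El~\cs{nat} \ra \Set\quad & \cs{f} : \Pi(x:\El~\cs{d}).~\El~(\cs{F}~x) \\
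\cs{Q} : \El~\cs{nat} \ra \El~o\quad & \multicolumn{2}{l}{\cs{ax} : \Pi(x:\El~\cs{d}).~\Prf~(\cs{Q}~(\cs{depth}~x))}
\end{array}
\]
and the rules
\begin{gather*}
\El~(\cs{F}~p) \lra \Pi(v:\El~\cs{nat}).~\El~(\cs{G}~p~v) \quad \text{for } p = \cs{a} \text{ and for } p = \cs{f}~x~0, \\
\cs{G}~x~0 \lra \cs{d} \qquad \cs{depth}~\cs{a} \lra 0 \qquad \cs{depth}~(\cs{f}~x~0) \lra \cs{succ}~(\cs{depth}~x).
\end{gather*}
The target theory $\tth$ extends $\Sigma_{pre}$ with the following constants, for $i \in \{1,2\}$. We abbreviate $N \coloneqq \El~\cs{tree}$, $I \coloneqq \Prf~\top$ and $D_i \coloneqq E_i~\cs{d}_i$.
\[
\begin{array}{lll}
\cs{tree} : \Set & \cs{leaf} : N & \cs{node} : N \ra N \ra N \\
\top : \El~o & \star : I & \\
\cs{d}_i : U_i & \cs{a}_i : D_i & \cs{shape} : D_1 \ra D_2 \ra N \\
\cs{F}_i : D_1 \ra D_2 \ra U_i\quad & \cs{G}_i : D_1 \ra D_2 \ra N \ra U_i\quad & \cs{f}_i : \Pi(x:D_1)(y:D_2).~E_i~(\cs{F}_i~x~y) \\
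\cs{R} : N \ra \El~o & \multicolumn{2}{l}{\cs{wit} : \Pi(x:D_1)(y:D_2).~\Prf~(\cs{R}~(\cs{shape}~x~y))}
\end{array}
\]
We also abbreviate
\[ \langle p,q \rangle_i \coloneqq \cs{f}_i~p~q~\cs{leaf}~{\star} \qquad L_i(p,q) \coloneqq E_i~(\cs{F}_i~p~q) \qquad O_i(p,q) \coloneqq \Pi(v:N).~I \ra E_i~(\cs{G}_i~p~q~v). \]
The rules of $\tth$ are the \emph{opening rules}
\[ L_i(p,q) \lra O_i(p,q) \quad \text{for } (p,q) = (\cs{a}_1,\cs{a}_2) \text{ and for } (p,q) = (\langle x,y \rangle_1, \langle x',y' \rangle_2), \]
together with
\begin{gather*}
\cs{G}_i~x~y~\cs{leaf} \lra \cs{d}_i \qquad\qquad \cs{shape}~\cs{a}_1~\cs{a}_2 \lra \cs{leaf} \\
\cs{shape}~\langle x,y \rangle_1~\langle x',y' \rangle_2 \lra \cs{node}~(\cs{shape}~x~y)~(\cs{shape}~x'~y').
\end{gather*}

\begin{proposition}
\label{prop:theories}
$\sth$ and $\tth$ are orthogonal theories with prelude encoding. They are consistent, and their typable terms are strongly normalizing.
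\end{proposition}

\begin{proof}
The rules are left-linear and do not overlap, with each other or with $\beta$. Such systems are confluent~\cite{KOR93}. In a typable instance of a left-hand side, inversion gives $\cs{F}$, $\cs{F}_i$, $\cs{f}$, $\cs{f}_i$ and $\pi_{ij}$ arguments of their declared types. The right-hand side then has the type of the left-hand side.

The Extended Calculus of Constructions, with cumulative universes $\mathit{Prop}, \mathit{Type}_0, \mathit{Type}_1, \ldots$, is strongly normalizing and has no closed term of type $\Pi(X:\mathit{Prop}).~X$~\cite{Luo94}. We map both theories into it, by replacing sorts and constants by closed terms. We map $o$, $\Set$, $\Type$, $\Kind$ to $\mathit{Prop}$, $\mathit{Type}_0$, $\mathit{Type}_1$, $\mathit{Type}_2$, and $\El$, $\Prf$ to the identities on $\mathit{Type}_0$, $\mathit{Prop}$. Let $\mathbf{1} \coloneqq \Pi(X:\mathit{Prop}).~X \ra X$, with its inhabitant $e$. We map $\cs{nat}, \cs{d}, \cs{tree}, \top, \cs{d}_i$ to $\mathbf{1}$, and $0, \cs{a}, \cs{a}_i, \star$ to $e$. We map $\cs{G}, \cs{G}_i, \cs{Q}, \cs{R}$ to constant functions of value $\mathbf{1}$, and $\cs{ax}, \cs{wit}, \cs{node}$ to constant functions of value $e$. The remaining images are the following, where a constant on the right stands for its image.
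\[
\begin{array}{ll}
\pi_{ij} \mapsto \lambda x\,y.~\Pi(z:E_i~x).~E_j~(y~z) \qquad & \cs{succ}, \cs{depth} \mapsto \lambda x.~x \\
\cs{F} \mapsto \lambda x.~\Pi(v:\El~\cs{nat}).~\El~(\cs{G}~x~v) & \cs{f} \mapsto \lambda x\,v.~\cs{succ}~(\cs{depth}~x) \\
\cs{leaf} \mapsto \cs{node}~\cs{a}_1~\cs{a}_2 & \cs{shape} \mapsto \lambda x\,y.~\cs{node}~x~y \\
\cs{F}_i \mapsto \lambda x\,y.~O_i(x,y) & \cs{f}_i \mapsto \lambda x\,y\,v\,v'.~\cs{shape}~x~y
\end{array}
\]
Each image has the image of the declared type, and each reduction step becomes at least one $\beta$-step. Typing is therefore preserved, and both claims follow.
\end{proof}

\subsection{Parameters and Theorems}

We choose the following parameters. The omitted annotations are those of the expected types.
\[
\begin{array}{l|l|l}
c & c^* & c^+ \\ \hline
\cs{nat} & \cs{tree} & \lambda z.~\top \\
0 & \cs{leaf} & \star \\
\cs{succ} & \lambda v\,v'.~\cs{node}~v~v & \lambda v\,v'.~{\star} \\
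\cs{d} & \cs{d}_1 & \lambda z.~\cs{d}_2 \\
\cs{a} & \cs{a}_1 & \cs{a}_2 \\
\cs{depth} & \cs{shape} & \lambda x\,y.~{\star}
\end{array}
\qquad
\begin{array}{l|l|l}
c & c^* & c^+ \\ \hline
\cs{F} & \cs{F}_1 & \lambda x\,y\,z.~\cs{F}_2~x~y \\
\cs{G} & \lambda x\,y\,v\,v'.~\cs{G}_1~x~y~v & \lambda x\,y\,v\,v'\,z.~\cs{G}_2~x~y~v \\
\cs{f} & \cs{f}_1 & \cs{f}_2 \\
\cs{Q} & \lambda v\,v'.~\cs{R}~v & \lambda v\,v'\,z.~z \\
\cs{ax} & \cs{wit} & \cs{wit}
\end{array}
\]

\begin{proposition}
These parameters form an interpretation of $\sth$ in $\tth$.
\end{proposition}

\begin{proof}
A variable of type $\El~\cs{nat}$ becomes two variables $v:N$ and $v':I$, and a variable of type $\El~\cs{d}$ becomes $x:D_1$ and $y:D_2$. The typing conditions can be read from this. For instance, $\cs{f}^+$ must have type $\Pi(x:D_1)(y:D_2).~\Prf~(\cs{F}^+~x~y~(\cs{f}_1~x~y))$, which reduces to the type of $\cs{f}_2$.

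For $p = \cs{a}$ we have $(p^*,p^+) = (\cs{a}_1,\cs{a}_2)$, and for $p = \cs{f}~x~0$ we have $(p^*,p^+) = (\langle x^*,x^+ \rangle_1, \langle x^*,x^+ \rangle_2)$. The conditions for the rules on $\cs{F}$ amount to
\[ L_1(p^*,p^+) \conv O_1(p^*,p^+), \qquad \lambda(z:L_1(p^*,p^+)).~L_2(p^*,p^+) \conv \lambda(z:O_1(p^*,p^+)).~O_2(p^*,p^+), \]
and they follow from the opening rules. Those for the rule on $\cs{G}$ follow in the same way from the rules on $\cs{G}_1$ and $\cs{G}_2$. For the rules on $\cs{depth}$, the $*$-translations are instances of the rules on $\cs{shape}$ up to $\beta$, and the $+$-translations of both sides reduce to $\star$.
\end{proof}

We write the statement $\cs{Q}~(\cs{succ}^n~0)$ with redexes, so that its translation remains small:
\[ P'_0 \coloneqq \cs{Q}~m \qquad P'_{n+1} \coloneqq (\lambda(m:\El~\cs{nat}).~P'_n)~(\cs{succ}~m) \qquad P_n \coloneqq (\lambda(m:\El~\cs{nat}).~P'_n)~0. \]
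The complete binary trees are $b_0 \coloneqq \cs{leaf}$ and $b_{n+1} \coloneqq \cs{node}~b_n~b_n$.

\begin{proposition}
\label{prop:short}
In $\sth$, the type $\Prf~P_n$ has a closed inhabitant $\cs{thm}_n$ of size $4n+3$. The types $\Prf~P_n$ and $(\Prf~P_n)^*$ have size $O(n)$, and $(\Prf~P_n)^* \conv \Prf~(\cs{R}~b_n)$.
\end{proposition}

\begin{proof}
Let $t_0 \coloneqq \cs{a}$ and $t_{n+1} \coloneqq \cs{f}~t_n~0$. By induction, $\vdash t_n : \El~\cs{d}$ and $\cs{depth}~t_n \conv \cs{succ}^n~0$. We take $\cs{thm}_n \coloneqq \cs{ax}~t_n$. The term $(P'_{n+1})^@$ consists of one copy of $(P'_n)^@$ and of a bounded number of other nodes. Finally, $(\cs{succ}^n~0)^* \conv b_n$ by induction.
\end{proof}

\section{The Rank of a Term}
\label{sec:rank}

In this section, we define calculi $\A_k$ in which the opening rules only apply to values of height less than $k$. They have a least type $\bot$, which we give to free variables. This lets us study a subterm apart from its context, which may be large and may be shared with other subterms.

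\subsection{Keys and Locks}

\begin{definition}[Keys]
The pair $(\cs{a}_1,\cs{a}_2)$ is a \emph{key}. If $(p,q)$ and $(p',q')$ are keys, then $(\langle p,q \rangle_1, \langle p',q' \rangle_2)$ is a key. The two components of a key are \emph{tokens}, of \emph{color} $1$ and $2$ respectively. \emph{Heights} are given by
\[ h(\cs{a}_i) \coloneqq 0 \qquad h(\langle p,q \rangle_i) \coloneqq 1 + h(p,q) \qquad h(p,q) \coloneqq \min(h(p),h(q)). \]
When $(p,q)$ is a key, $L_i(p,q)$ is a \emph{lock} of color $i$ and height $h(p,q)$.
\end{definition}

Tokens are closed and normal. For $k \in \mathbb{N} \cup \{\infty\}$, let $\lra_k$ be the reduction of $\tth$ in which the opening rules are only applied to locks of height less than $k$.

\begin{lemma}
\label{lem:ground}
Every typable term of $\tth$ reduces to its normal form by $\lra_\infty$.
\end{lemma}

\begin{proof}
We claim that if $p$ and $q$ are typable and normal, and $L_i(p,q)$ is a redex, then $(p,q)$ is a key. We use induction on $|p|+|q|$. Either $(p,q) = (\cs{a}_1,\cs{a}_2)$, or each component has the form $\langle p',q' \rangle_j$. In the second case, $\cs{f}_j~p'~q'$ is applied to an argument, so its type $L_j(p',q')$ reduces to a product. As $p'$ and $q'$ are normal, this type is a redex, and $(p',q')$ is a key by induction. This proves the claim. Innermost reduction therefore opens only locks, and it terminates by Proposition~\ref{prop:theories}.
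\end{proof}

\subsection{The Calculi $\A_k$}

We add to $\tth$ the constants $\bot : \Type$, $\delta : \bot$ and $\varepsilon_i : \Pi(x:U_i).~E_i~x$, with no new rule. We only consider terms of the following grammar, where $c$ is any constant other than $\Set$, $\El$, $\Prf$ and $\bot$.
\begin{align*}
&\textit{Objects} & t,u &\Coloneqq x \mid c \mid t~u \mid \lambda(x:A).~t \\
&\textit{Families} & A,B &\Coloneqq \Set \mid \El \mid \Prf \mid \bot \mid A~u \mid \lambda(x:A).~B \mid \Pi(x:A).~B \\
&\textit{Kinds} & K &\Coloneqq \Type \mid \Pi(x:A).~K
\end{align*}
The \emph{erasure} of a term removes the annotations of abstractions, and keeps the domains of products. Reductions of an erasure lift to the term itself. We write $t \equiv_k u$ when the erasures of $t$ and $u$ have a common $\lra_k$-reduct. By orthogonality, this is a congruence.

An erased object contains no family, so the reduction of erased terms never copies or discards a product or a lock. Moreover, an opening step replaces a lock by a closed normal product, and creates no redex. We obtain two facts about erased terms.
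\begin{itemize}
\item \emph{Postponement.} Every $\lra_\infty$-reduction can be rearranged into a $\lra_0$-reduction followed by opening steps. Opening steps do not change the set of tokens that occur.
\item \emph{Persistence.} Once a lock $L_i(p,q)$ is opened, $O_i(p,q)$ occurs in all further reducts.
\end{itemize}

\begin{definition}[Subtyping]
The \emph{stumps} of a family are defined inductively. The family $\bot$ is a stump of every family. If $Z$ is a stump of $B$, then $\Pi(x:A).~Z$ is a stump of $\Pi(x:A).~B$. For every key $(p,q)$, the stumps of $O_i(p,q)$ are stumps of $L_i(p,q)$.

We write $A \leq_k B$ when $A \equiv_k B$, or when $A \equiv_k Z$ and $B \equiv_k B'$ for some stump $Z$ of some $B'$.
\end{definition}

Every stump has the form $\Pi\Delta.~\bot$ for a list of declarations $\Delta$. It is not convertible to a family ending with a lock, and truncating $\Delta$ gives a stump of the same family. Using confluence, it follows that $\leq_k$ is a preorder. It is stable under substitution, and it has the following properties.
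\begin{itemize}
\item $\Pi(x:A).~B \leq_k \Pi(x:A').~B'$ if and only if $A \equiv_k A'$ and $B \leq_k B'$.
\item A subtype of a product is convertible to $\bot$ or to a product. For $k = \infty$, a supertype of a product is convertible to a product.
\item If $A \leq_k B$ and $A$ is not convertible to any $\Pi\Delta.~\bot$, then $A \equiv_k B$.
\end{itemize}

\begin{figure}[ht]
\begin{mathpar}
\inferrule{ }{\Gamma \vdash \Type : \Kind}

\inferrule{x : A \in \Gamma}{\Gamma \vdash x : A}

\inferrule{c : A \text{ is declared}}{\Gamma \vdash c : A}

\inferrule{\Gamma \vdash A : \Type \\ \Gamma, x:A \vdash B : s}{\Gamma \vdash \Pi(x:A).~B : s}

\inferrule{\Gamma \vdash A : \Type \\ \Gamma, x:A \vdash t : B}{\Gamma \vdash \lambda(x:A).~t : \Pi(x:A).~B}

\inferrule{\Gamma \vdash t : \Pi(x:A).~B \\ \Gamma \vdash u : A}{\Gamma \vdash t~u : B[x \leftarrow u]}

\inferrule{\Gamma \vdash t : A \\ A \leq_k B}{\Gamma \vdash t : B}
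\end{mathpar}
\caption{Typing rules of $\A_k$. Here $s$ is a sort, $c$ is any constant, and $t$ is an object or a family.}
\label{fig:rules}
\end{figure}

The calculus $\A_k$ is given in Figure~\ref{fig:rules}. Contexts and types are only required to be well-scoped. A type is \emph{well-formed} when it has a sort, and a context is well-formed when its types are. A subterm is always considered in its own context, that is the ambient context extended with the binders in whose scope it lies. By Lemma~\ref{lem:ground}, convertible well-formed types of $\tth$ are related by $\equiv_\infty$. Hence every typing judgment of $\tth$ holds in $\A_\infty$.

\begin{lemma}
\label{lem:basic}
For every $k \leq \infty$, the following holds in $\A_k$.
\begin{enumerate}
\item Typing is preserved by weakening, by substitution, and by \emph{narrowing}, that is by replacing a type of the context by a subtype. Subterms of typable terms are typable.
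\item Typing is preserved by $\lra_k$.
\item Every typable object or family $t$ has a least type $\tau(t)$, called \emph{principal}. It is also principal in $\A_{k'}$ for $k' \geq k$. If the context is well-formed, $\tau(t)$ can be chosen well-formed.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two items are proved by induction on derivations. For a $\beta$-redex, we use the characterization of $\leq_k$ on products. For the other redexes, inversion gives $\pi_{ij}$, $\cs{F}_i$ and $\cs{f}_i$ arguments of their declared types, which suffices to type the reduct.

For the third item, variables and constants get their declared type, products get their sort, and $\tau(\lambda(x:A).~t) \coloneqq \Pi(x:A).~\tau(t)$. In a typable application $g~u$, the type $\tau(g)$ is a subtype of a product. Either it reduces to $\bot$, and we take $\tau(g~u) \coloneqq \bot$. Or it reduces to some $\Pi(x:A).~B$ with $\tau(u) \leq_k A$, and we take $\tau(g~u) \coloneqq B[x \leftarrow u]$. Minimality follows by induction on derivations, and the same computation is valid in $\A_{k'}$. Well-formedness follows from the first two items, since the types of the constants are well-formed in $\A_0$.
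\end{proof}

\emph{Spines} are the contexts $\Sp \Coloneqq [\,] \mid \Sp~u \mid \lambda(x:A).~\Sp$. Every object or family is of the form $\Sp[h]$, where its \emph{head} $h$ is a variable, a constant or a product. The computation of $\tau$ has three consequences.
\begin{itemize}
\item[(S1)] The type $\tau(\Sp[s])$ only depends on $\Sp$ and $\tau(s)$. In particular, it does not change when we narrow variables other than the head.
\item[(S2)] If $\Sp[s]$ is typable and $s'$ has all the types of $s$, then $\Sp[s']$ is typable. The same holds at an arbitrary position, provided that $s$ and $s'$ have the same erasure.
\item[(S3)] Contracting the $\beta$-redexes of $\Sp$ reduces $\Sp[s]$ to $\lambda(\vec z:\vec C).~s\theta~\vec u$, where $\vec C$, $\vec u$ and the substitution $\theta$ do not depend on $s$. If $s$ is a variable that $\Sp$ does not bind, the principal type is unchanged.
\end{itemize}

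\begin{definition}[Rank]
The \emph{rank} of an object or a family is the least $k$ such that it is typable in $\A_k$, in some context.
\end{definition}

By narrowing, we can always use the context that gives type $\bot$ to every free variable. We call it the \emph{blank} context. It is well-formed in $\A_0$. The rank does not increase when we take a subterm or a $\lra_0$-reduct.

\subsection{Light Types}

\begin{definition}[Light types]
A family or a kind is \emph{$k$-light} when it is $\equiv_\infty$-convertible to a term whose erasure has no $\lra_\infty$-reduct containing a token of height at least $k$.
\end{definition}

A product is $k$-light if and only if its domain and its codomain are.

\begin{lemma}
\label{lem:light}
Let $k \in \mathbb{N}$.
\begin{enumerate}
\item If $t$ is typable in $\A_k$, then all the tokens in the $\lra_\infty$-reducts of its erasure have height at most $k$. In particular, a type that is well-formed in $\A_k$ is $(k+1)$-light.
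\item If $A$ is $k$-light, then every $\lra_\infty$-reduction of its erasure is a $\lra_k$-reduction.
\item If $A \leq_\infty B$ and one of $A$ and $B$ is $k$-light, then $A \leq_k B$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By postponement and subject reduction, it suffices to consider a typable token $\langle p,q \rangle_i$. Its subterm $\cs{f}_i~p~q$ has a product type, so $L_i(p,q)$ reduces to a product by $\lra_k$. Thus $h(p,q) < k$.

2. Suppose that a lock of height at least $k$ is opened. By persistence and confluence, every term convertible to $A$ has a reduct containing its key. So $A$ is not $k$-light.

3. If $A \equiv_\infty B$, then both types are $k$-light, and $A \equiv_k B$ by the second item. Otherwise, $A \equiv_\infty \Pi\Delta.~\bot$ and $B \equiv_\infty \Pi\Delta.~B'$ for some $\Delta$ and $B'$. Under either hypothesis the types of $\Delta$ are $k$-light, and so is $A$. By confluence and postponement, $B$ has a $\lra_0$-reduct $B_1$ that opening steps turn into some $\Pi\Delta'.~B''$ with $\Delta' \equiv_\infty \Delta$. Hence $B_1$ has a stump $Z \equiv_\infty A$. Here we use the clause on locks, in the case where the last declarations of $\Delta'$ come from an opening step. The second item gives $A \equiv_k Z$.
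\end{proof}

\section{The Size of Transferred Proofs}
\label{sec:bound}

In this section, we show that a term has a large rank only if it has two disjoint subterms of almost that rank. The lower bound follows. Unless another calculus is named, typability and principal types refer to $\A_\infty$, and $k$ is finite.

A \emph{branch} of a term is a path from the root to a leaf of its syntax tree. A subterm is \emph{off} the branch when its root is not on this path. A \emph{$k$-branch} is a branch such that all the subterms off it have rank at most $k$. A branch is \emph{plain} when it never enters the annotation of an abstraction or the domain of a product.

\subsection{Opening Locks along a Branch}

\paragraph{Intuition.} Suppose that the subterms off a branch have light types. Each application then has a light side, and comparing the type of the argument with the domain of the function requires no high lock to be opened. A high lock can still be opened when it is the type of the function itself. But a lock of color $i$ only yields a result of color $i$, while a higher key needs higher tokens of both colors.

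\paragraph{Formal definition.} A family is \emph{$i$-sealed} when it is $\equiv_\infty$-convertible to $\Pi\Delta.~N$ or to $\Pi\Delta.~E_i~(\cs{G}_i~t_1~t_2~t_3)$, for some possibly empty $\Delta$ and some objects $t_1,t_2,t_3$. Thus $D_i$ and $O_i(p,q)$ are $i$-sealed, whereas $D_{3-i}$, $U_1$, $U_2$ and the kinds are not. The calculus $\A_k^i$ extends $\A_k$ with two rules.
\begin{mathpar}
\inferrule*[right={[Seal]}]{\Gamma \vdash t : A \text{ in } \A_\infty \\ A \text{ is $i$-sealed}}{\Gamma \vdash t : A}

\inferrule*[right={[Key]}]{(p,q) \text{ is a key} \\ h(p,q) \leq k}{\Gamma \vdash \cs{G}_i~p~q : N \ra U_i}
\end{mathpar}
All its judgments hold in $\A_\infty$.

\begin{lemma}
\label{lem:seal}
Typing in $\A_k^i$ is preserved by weakening, narrowing, substitution and $\lra_k$. If a token of color $j \neq i$ has type $D_j$ in $\A_k^i$, then its height is at most $k$.
\end{lemma}

\begin{proof}
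Sealed types are stable under substitution, so the first three properties are proved as before. A supertype of a sealed type is sealed, and so is the codomain of a sealed product. Consider a derivation of $h~u_1 \ldots u_m : B$, where $B$ is not sealed. None of the types that it gives to $h$ and to the partial applications is sealed, so \textsc{Seal} is not used for these terms. The inversion of $\A_k$ therefore applies, except that it may stop at \textsc{Key} when $h = \cs{G}_i$.

For subject reduction, a term with a sealed type is handled by subject reduction in $\A_\infty$, followed by \textsc{Seal}. This covers the redexes of $\cs{shape}$, whose types are all convertible to $N$. The other redexes with an unsealed type are handled by inversion, as in Lemma~\ref{lem:basic}. We can invert the argument of $E_j$ because $U_j$ is not sealed, and the rule on $\cs{G}_j$ needs nothing about its arguments.

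Finally, suppose that $\langle p,q \rangle_j$ has the unsealed type $D_j$. By inversion, $L_j(p,q)$ is $\equiv_k$-convertible to a product, so $h(p,q) < k$.
\end{proof}

\begin{proposition}
\label{prop:gates}
Let $t$ be typable in a context $\Gamma$ that is well-formed in $\A_k$. Suppose that all the subterms off some branch of $t$ have $k$-light principal types. Then $t$ is typable in $\A_{k+1}$, in the context $\Gamma$.
\end{proposition}

\begin{proof}
We call \emph{gate} a subterm $g~u$ of $t$ such that $\tau(g)$ is convertible to a lock of height at least $k$. The gate inherits the color, the key and the height of this lock. By persistence $\tau(g)$ is not $k$-light, so $g$ is on the branch. In particular, the gates are nested.

Let $\B$ be $\A_k^1$, $\A_k^2$ or $\A_{k+1}$. We say that a subterm $s$ is \emph{retyped} when it has in $\B$ a well-formed type $A_s \equiv_\infty \tau(s)$. Constants and variables of $\Gamma$ are retyped, and so is a bound variable whose declared type is retyped. Abstractions and products are retyped when their children are. Let $g~u$ be an application whose children are retyped.
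\begin{itemize}
\item Suppose that $\tau(g) \equiv_\infty \bot$. Then $A_g \equiv_0 \bot$, and $g~u$ is retyped with type $\bot$.
\item Suppose that $A_g$ reduces in $\B$ to a product $\Pi(x:A).~B$, which is then well-formed. We have $A_u \leq_\infty A$. One of $g$ and $u$ is off the branch, so $A$ or $A_u$ is $k$-light. Lemma~\ref{lem:light} gives $A_u \leq_k A$, and $g~u$ is retyped with type $B[x \leftarrow u]$.
\end{itemize}
By postponement, one of the two cases applies whenever $g~u$ is not a gate. We use these observations by induction on subterms, treating the declared type of a binder before its body.

We prove that every gate has height $k$, starting from the innermost one. Let $g~u$ be a gate with color $j$ and key $(p,q)$. If $g$ contains gates, let $g_0~u_0$ be the outermost one, with color $i$ and key $(p_0,q_0)$. Otherwise, let $i \coloneqq 1$. We take $\B \coloneqq \A_k^i$. The binders in whose scope $g$ lies have their declared types off the branch. These types contain no gate, and are retyped one after the other. If $g_0$ exists, it has type $O_i(p_0,q_0)$ by \textsc{Seal}. This product is well-formed by \textsc{Key}, since $h(p_0,q_0) = k$ by induction. So $g_0$ is retyped, and the second case applies to $g_0~u_0$. There is no other gate in $g$ outside $g_0$. Hence $g$ is retyped.

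By postponement, $A_g$ reduces by $\lra_0$ to $L_j(p,q)$ or to $O_j(p,q)$, and this reduct is well-formed in $\A_k^i$. By inversion, either \textsc{Key} is used for $(p,q)$, or $p : D_1$ and $q : D_2$ hold in $\A_k^i$. In the second case, the component of color $3-i$ has height at most $k$ by Lemma~\ref{lem:seal}. In both cases $h(p,q) \leq k$, as announced.

We now take $\B \coloneqq \A_{k+1}$. The locks of height $k$ can be opened, so the second case applies to the gates too. All the subterms of $t$ are retyped.
\end{proof}

\subsection{Variables Bound on a Branch}

Let $t$ be typable in the blank context, with a $k$-branch. To apply Proposition~\ref{prop:gates}, we must control the type of each subterm $s$ off the branch. One case is immediate.
\begin{itemize}
\item[($\dagger$)] If the head of $s$ is not a variable bound on the branch, then $\tau(s)$ is $(k+1)$-light.
\end{itemize}
Indeed, let $s_0$ be the largest subterm off the branch that contains $s$. By (S1), we can compute $\tau(s)$ after giving type $\bot$ to the free variables of $s_0$. As $s_0$ has rank at most $k$, we conclude by Lemmas~\ref{lem:basic} and~\ref{lem:light}.

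The remaining case is that of a head $w$ bound on the branch. We first assume that the declared type of $w$ is off the branch.

\begin{lemma}
\label{lem:plain}
A typable term with a plain $k$-branch has rank at most $k+4$.
\end{lemma}

\begin{proof}
We type the term in the blank context. Let $s = \Sp[w]$ be off the branch, where $w : A$ is bound on the branch. Both $s$ and $A$ have rank at most $k$. Let $\Gamma$ give type $\bot$ to their free variables, including $w$, and type $A$ to a fresh variable $w'$. This context is well-formed in $\A_k$. By (S2), narrowing and (S1), the term $\Sp[w']$ is typable in $\Gamma$, with principal type $\tau(s)$.

Consider the branch of $\Sp[w']$ that leads to $w'$. The subterms off it have the same principal types as they have in $s$ under the blank context, and those are $(k+1)$-light. By Proposition~\ref{prop:gates}, $\Sp[w']$ is typable in $\A_{k+2}$, in the context $\Gamma$. So $\tau(s)$ is $(k+3)$-light. Together with ($\dagger$), this allows us to apply Proposition~\ref{prop:gates} to the whole term, at level $k+3$.
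\end{proof}

A branch may enter many nested annotations, and we cannot afford to lose a constant at each of them. We show that the first one can be replaced. Up to subtyping, either the rest of the term already provides this type, or the variable can be given type $\bot$.

\begin{lemma}
\label{lem:reset}
If $t$ is a typable object with a $k$-branch, then $t \equiv_0 t^\circ$ for some object $t^\circ$ of rank at most $k+9$.
\end{lemma}

\begin{proof}
We type $t$ in the blank context. By Lemma~\ref{lem:plain}, we can assume that the branch is not plain. It first leaves the objects at a subterm $\lambda(w:A).~v$, by entering $A$. Let $s = \Sp[\lambda(w:A).~v]$ be the largest subterm of $t$ of this form around that occurrence. Either $s = t$, or $s$ is the argument of an application $g~s$. Let $\Delta$ list the binders of $t$ in whose scope $s$ lies. We define
\[ t' \coloneqq \lambda\Delta.~\delta~g~\big(\Sp[\delta~(\lambda(w:\bot).~v)]\big), \]
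where $g$ is omitted if $s = t$. This term is typable by narrowing and (S2). The terms $g$ and $v$, the types of $\Delta$, and the annotations and arguments of $\Sp$ are off the branch of $t$. So the branch of $t'$ leading to the inner $\delta$ is a plain $k$-branch, and $t'$ has rank at most $k+4$. With the notation of (S3), so does its reduct
\[ \lambda\Delta.~\delta~g~\big(\lambda(\vec z:\vec C).~\delta~(\lambda(w:\bot).~v\theta)~\vec u\big). \]
Hence $\vec C$, $v\theta$ and $\vec u$ have rank at most $k+4$. Moreover, the principal types of $g$ under $\Delta$, and of $\vec u$ under $\Delta, \vec z : \vec C$, can be chosen well-formed in $\A_{k+4}$.

Inside $t$, we reduce $s$ to $s_1 \coloneqq \lambda(\vec z:\vec C).~(\lambda(w:A\theta).~v\theta)~\vec u$, which preserves typability. We obtain $t^\circ$ by replacing the annotation $A\theta$ by a type $A^\circ$, chosen as follows.
\begin{itemize}
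\item Suppose that $\vec u$ is not empty. We take $A^\circ \coloneqq \tau(u_1)$, well-formed in $\A_{k+4}$. Since $A^\circ \leq_\infty A\theta$, narrowing shows that $(\lambda(w:A^\circ).~v\theta)~u_1$ has all the types of $(\lambda(w:A\theta).~v\theta)~u_1$.

\item Suppose that $\vec u$ is empty, that $s \neq t$, and that $\tau(g)$ is convertible to a product. Since $g~s_1$ is typable, we have
\[ \tau(g) \equiv_\infty \Pi\big(y : \Pi(\vec z:\vec C)(w:A\theta).~B\big).~B' \]
for some $B$ and $B'$. The type $\tau(g)$ is well-formed in $\A_{k+4}$, so it is $(k+5)$-light. By confluence and Lemma~\ref{lem:light}, it reduces by $\lra_{k+5}$ to a product of the displayed form, with convertible components. We take for $A^\circ$ the type of $w$ in this reduct. It has rank at most $k+5$, it is well-formed under $\Delta, \vec z:\vec C$ by narrowing, and $A^\circ \equiv_\infty A\theta$. So $s_1$ keeps its types.

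\item Otherwise, $\vec u$ is empty, and $s = t$ or $\tau(g) \equiv_\infty \bot$. We take $A^\circ \coloneqq \bot$. By narrowing $s_1$ remains typable, and if $s \neq t$ then $g~s_1$ keeps the type $\bot$.
\end{itemize}
The replacement does not change the erasure, so $t^\circ \equiv_0 t$, and $t^\circ$ is typable by (S2). Consider the branch of $t^\circ$ that goes to the position of $s$, and then to the head of $v\theta$. It is a plain $(k+5)$-branch. We conclude by Lemma~\ref{lem:plain}.
\end{proof}

To use this lemma on the declared type of a variable, we represent families by objects. As in \textsc{Automath}~\cite{dB80}, products are treated as abstractions. The index $m$ below is the number of arguments to come. When no argument is left, we keep both the domain and the codomain of a product, so that neither is lost by erasure.
\begin{align*}
[\Set]_m \coloneqq [\bot]_m &\coloneqq \delta &
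[\lambda(x:A).~B]_{m+1} \coloneqq [\Pi(x:A).~B]_{m+1} &\coloneqq \lambda(x:A).~[B]_m \\
[E_i]_m &\coloneqq \varepsilon_i &
[\Pi(x:A).~B]_0 &\coloneqq \delta~[A]_0~(\lambda(x:\bot).~[B]_0) \\
[B~u]_m &\coloneqq [B]_{m+1}~u
\end{align*}

\begin{lemma}
\label{lem:types}
Let $w~u_1 \ldots u_m$ be typable, where $w$ is a variable whose declared type $A$ is well-formed and has a $k$-branch. If $u_1, \ldots, u_m$ have rank at most $k$, then $\tau(w~\vec u)$ is $(k+10)$-light.
\end{lemma}

\begin{proof}
Let $l \leq \infty$. If $B : \Pi(\vec x:\vec A).~\Type$ in $\A_l$, and $j$ is at least the length of $\vec x$, then $[B]_j$ is defined and $[B]_j : \Pi(\vec x:\vec A).~B~\vec x$ in $\A_l$. This is a direct induction on the derivation, in which the terms with head $\delta$ have type $\bot$. In particular, the rank of $[B]_j$ is at most that of $B$.

It follows that $r \coloneqq [A]_m~\vec u$ is typable. It also follows, by induction on $A$, that $r$ has a $k$-branch: each clause contains each child exactly once, translated or not, and we follow the child taken by the branch of $A$. By Lemma~\ref{lem:reset}, we have $r \equiv_0 r^\circ$, where $r^\circ$ has rank at most $k+9$.

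We now simplify $A$ and $\vec u$, without changing $r$ up to $\equiv_0$ or $\tau(w~\vec u)$ up to $\equiv_\infty$. The translation commutes with substitution, so it maps $\beta$-redexes of families to $\beta$-redexes. We contract the $\beta$-redexes of families that occur in the erasure of $A$. This terminates, because each step removes one abstraction of a family from the erasure. The type $A$ is then built with products from atoms $\Set$, $\bot$ and $E_i~a$. As long as $A = \Pi(x:A_1).~A_2$ and $m > 0$, we replace $A$ by $A_2[x \leftarrow u_1]$ and we drop $u_1$. Three cases remain.
\begin{itemize}
\item If $A$ is $\Set$ or $\bot$, then so is $\tau(w~\vec u)$.
\item If $A = E_i~a$, then $r = \varepsilon_i~a~\vec u$. By confluence, $r^\circ$ reduces by $\lra_0$ to some $\varepsilon_i~a'~\vec u\,'$ with $a' \equiv_0 a$ and $\vec u\,' \equiv_0 \vec u$. This term has rank at most $k+9$, so its principal type is $(k+10)$-light. This type is convertible to $\tau(w~\vec u)$, by the computation of $\tau$.
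\item If $A$ is a product, then $m = 0$ and $\tau(w~\vec u) = A$. The term $r$ is built from $\delta$, abstractions, and a term $\varepsilon_i~a$ for each atom $E_i~a$ of $A$. Its redexes are all inside the objects $a$. By confluence, a $\lra_0$-reduct of $r^\circ$ contains some $\varepsilon_i~a'$ with $a' \equiv_0 a$ for each such atom. As in the previous case, all the atoms are $(k+10)$-light, and so is $A$. \qedhere
\end{itemize}
\end{proof}

\begin{proposition}
\label{prop:rank}
A typable object or family with a $k$-branch has rank at most $k+11$. Consequently, every typable object or family $t$ has rank at most $11 \lfloor \log_2 |t| \rfloor$.
\end{proposition}

\begin{proof}
We type the term in the blank context. Let $s$ be off the branch, with a head $w : A$ bound on the branch. The type $A$ has a $k$-branch, whether or not the given branch enters it. By (S3), $s$ reduces to some $\lambda(\vec z:\vec C).~w~\vec u$, and $\tau(s) \equiv_\infty \Pi(\vec z:\vec C).~\tau(w~\vec u)$. The terms $\vec C$ and $\vec u$ have rank at most $k$, because $s$ does. By Lemmas~\ref{lem:light} and~\ref{lem:types}, $\tau(s)$ is $(k+10)$-light. The first claim follows from ($\dagger$) and Proposition~\ref{prop:gates}.

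For the second claim, we use induction on $|t|$ and the usual heavy path argument~\cite{ST83}. Leaves have rank $0$. Otherwise, we take the branch that always enters a largest child. The subterms off it have size at most $|t|/2$, hence rank at most $11(\lfloor \log_2 |t| \rfloor - 1)$.
\end{proof}

\subsection{The Lower Bound}

It remains to observe that every proof of the $n$-th translated statement computes a key of height $n$.

\begin{theorem}[Lower bound]
\label{thm:main}
Consider the interpretation of $\sth$ in $\tth$ given in Section~\ref{sec:theories}. For every $n$, the statement $\Prf~P_n$ has a proof of size $4n+3$ in $\sth$, and its translation $(\Prf~P_n)^*$ has size $O(n)$. If $\vdash t : (\Prf~P_n)^*$ in $\tth$, then
\[ |t| \geq 2^{n/11}. \]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:short}, only the last claim remains, and we have $\vdash t : \Prf~(\cs{R}~b_n)$. This type is normal and is not a product, so the normal form of $t$ is a constant applied to arguments. If this constant is not $\cs{wit}$, the type of the application is convertible to a product, to $U_i$, $N$, $I$ or $D_i$, or to a type of the form $E_i~(\cs{F}_i \ldots)$ or $E_i~(\cs{G}_i \ldots)$. None of them reduces to $\Prf~(\cs{R}~b_n)$. The normal form is therefore $\cs{wit}~p~q$, where $p$ and $q$ are normal and $\cs{shape}~p~q$ reduces to $b_n$.

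Such a pair $(p,q)$ is a key whose two tokens have height $n$. For $n = 0$, it must be $(\cs{a}_1,\cs{a}_2)$. For $n > 0$, it must be $(\langle p',q' \rangle_1, \langle p'',q'' \rangle_2)$, where $\cs{shape}~p'~q'$ and $\cs{shape}~p''~q''$ reduce to $b_{n-1}$, and we conclude by induction.

By Lemma~\ref{lem:ground}, $t$ reduces to $\cs{wit}~p~q$ by $\lra_\infty$. By Lemma~\ref{lem:light}, its rank is at least $n$. Proposition~\ref{prop:rank} gives $n \leq 11 \log_2 |t|$.
\end{proof}

Since $\cs{thm}_n^*$ has size $2^{O(n)}$, the shortest proof of $(\Prf~P_n)^*$ has size $2^{\Theta(n)}$.

We can now compare the interpretation with parametricity. A theory morphism $\mu$ replaces each constant by a fixed term. A parametricity translation or logical relation $\rho$, over morphisms $\mu_1, \ldots, \mu_r$, is defined by clauses such as $\rho(t~u) = \rho(t)~\mu_1(u) \ldots \mu_r(u)~\rho(u)$~\cite{BJP12,RS13,TR25}. Each clause contains the $\rho$-translation of each immediate subterm once, and a bounded number of images of subterms under the morphisms.

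\begin{corollary}[Separation from parametricity]
No fixed finite composition of theory morphisms and parametricity translations, through finite theories and without normalization steps, maps $\cs{thm}_n$ to a proof of $(\Prf~P_n)^*$ in $\tth$ for every $n$.
\end{corollary}

\begin{proof}
We have $|\mu(t)| = O(|t|)$ and $|\rho(t)| = O(|t|^2)$. A fixed composition thus produces terms of size polynomial in $n$, which contradicts Theorem~\ref{thm:main}.
\end{proof}

A \emph{definition} introduces a name for a typable term, and conversion may unfold this name. We count the bodies of the definitions in the size of a proof.

\begin{corollary}[Elimination of definitions]
In $\tth$, the statements $(\Prf~P_n)^*$ have proofs of size $O(n)$ with definitions, and no proofs of size less than $2^{n/11}$ without definitions.
\end{corollary}

\begin{proof}
We define $p_0 \coloneqq \cs{a}_1$ and $q_0 \coloneqq \cs{a}_2$, then $p_{j+1} \coloneqq \langle p_j,q_j \rangle_1$ and $q_{j+1} \coloneqq \langle p_j,q_j \rangle_2$ for $j < n$. The term $\cs{wit}~p_n~q_n$ has type $\Prf~(\cs{R}~b_n)$.
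\end{proof}

\section{Conclusion}

We have shown that the exponential cost of Traversi\'e's interpretation cannot be avoided in general, as long as the output is a term of the calculus of~\cite{Tra24}. A single interpretation between two finite, orthogonal, strongly normalizing and consistent theories already forces it. The bound applies to all the proofs of the translated statements, including those that use polymorphism or that are unrelated to the source proofs.

\paragraph{Practical consequence.} The terms $t^*$ and $t^+$ have linear size when they are stored together as a graph with shared subterms. Theorem~\ref{thm:main} shows that this sharing cannot always be expressed by a well-typed term. An implementation that is polynomial for all interpretations must therefore use a richer output format, for instance one with definitions.

\paragraph{Open questions.} Our rules match on $\cs{f}_i~x~y~\cs{leaf}~{\star}$, which is not typable when $x$ and $y$ are variables. This is what prevents a proof from opening the locks once and for all, under an abstraction. We do not know whether the cost of proof transfer is polynomial when all left-hand sides are typable, or when the only rewrite rules are those of the prelude. We have not tried to optimize the constant $11$.

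\end{document}
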